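\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1.1in]{geometry}

\allowdisplaybreaks[4]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\re}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\bfem}[1]{\textbf{\textit{#1}}}
\newcommand{\LC}{\re^{\ell}_{LC}\langle\langle X\rangle\rangle}

\begin{document}

\title[Lie Rank and the Size of Approximating Networks]{Lie Rank and the Size of Approximating Networks of Identical Chen--Fliess Series}
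\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix one convergent single-input, single-output Chen--Fliess series that has finite Lie rank, starts at an equilibrium, has a nonzero linear part, and is not linear. Copies of it are interconnected additively using constant, unrestricted real weights and biases. It is shown that every smooth control affine system with $n$ states, $m$ inputs, $\ell$ outputs, zero initial output and bounded trajectories is a uniform limit, over bounded inputs on a finite interval, of networks with $n/\rho+O(m+\ell)$ nodes. Here $\rho$ is the degree of the node's linearized transfer function. The number of nodes does not depend on the accuracy. On short intervals, a proper convergent Chen--Fliess series is a limit of networks of bounded size if and only if its Lie rank is finite, and this rank determines the least size up to $O(m+\ell)$. If the node has a controllable and observable linearization, the least size is the quotient of the two Lie ranks up to $O(m+\ell)$.
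\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In an additive network, each node is driven by a weighted sum of node outputs and external inputs. Gray and Ebrahimi-Fard showed that such a network has a Chen--Fliess series whenever its nodes do, and they computed this series from a formal realization \cite{GE21}. Its local convergence was established in \cite{GDE21}. These results solve the analysis problem. The subject of this paper is the corresponding synthesis problem. Suppose that only one type of component is available, that it cannot be modified, and that only constant weights and biases can be chosen. Which systems can be built, and how many copies of the component are required? A network has finitely many parameters, so exact synthesis is rarely possible. The {\em cost} of a system is therefore taken to be the least $N$ for which it is a uniform limit of networks with $N$ nodes. It is not evident that even an integrator has finite cost.

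It will be shown that the cost is governed by the Lie rank $\rho_L$. Assume that the node series $c$ has finite Lie rank, starts at an equilibrium, has linearized transfer function $H\neq 0$, and is not linear. Then every proper, locally convergent series $d$ with $m$ inputs and $\ell$ outputs satisfies, for bounded inputs on a short interval,
\[
\frac{\rho_L(d)}{\rho_L(c)}\;\leq\;\mbox{cost of }F_d\;\leq\;\frac{\rho_L(d)}{\deg H}+\kappa(m+\ell),
\]
where $\kappa$ depends only on $c$. The denominators agree when the linearization of the node is controllable and observable. Whether or not they agree, a series of finite Lie rank $n$ has the same cost as a chain of $n$ integrators to within $\kappa(m+\ell)$. Thus, the nonlinearities of the target, however complicated, account for only a bounded number of nodes per input and output. For state space systems with bounded trajectories, the upper bound holds on every finite interval. For example, $n/2+O(1)$ linearly coupled identical pendulums approximate any such single-input, single-output system of dimension $n$ to any accuracy, and in general fewer than $n/2$ do not. The weights depend on the accuracy, and no bound on their size or precision is claimed.

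Earlier work falls into two groups. The first concerns density. Linear dynamics with a polynomial readout \cite{Boyd-Chua}, recurrent neural networks \cite{Funahashi-Nakamura,Hanson-Raginsky} and neural oscillators \cite{LRM} are all universal approximators of dynamical systems. In these results the node is an explicit combination of linear dynamics and a static nonlinearity, and the network grows as the error decreases. The same growth occurs in the static theorem for arbitrary nonpolynomial activations \cite{LLPS}. The second group concerns approximators of fixed size. These are known for functions of time \cite{Boshernitzan,Bournez-Pouly} and for static maps \cite{AHB,Maiorov-Pinkus,SYZ,Yarotsky}, in each case with specially chosen equations or activations. Fixed dynamical circuits are made universal in \cite{MJS}, but by means of nonlinear feedback and readout maps that depend on the target. In the present setting the node is prescribed, its linear and nonlinear parts cannot be accessed separately, and all couplings are affine. The main difficulty is to recover from it the integrator and the multiplier of Shannon's analog computer \cite{Shannon} with boundedly many copies. This is done by determining the field of transfer functions that the node can synthesize. The table lookup device of \cite{SYZ,Yarotsky} then yields a processor of bounded size, and all the remaining nodes serve as its memory.

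Section~\ref{sec:prelim} collects the background and the assumptions on the node. The cost is defined in Section~\ref{sec:cost}. Integrators and multipliers are synthesized in Section~\ref{sec:synthesis} and general state space systems in Section~\ref{sec:simulation}. Section~\ref{sec:main} contains the main theorem, followed by examples showing that none of the four assumptions on the node can simply be dropped. Some open problems are listed in the last section.

\section{Preliminaries}
\label{sec:prelim}

Let $X=\{x_0,x_1,\ldots,x_m\}$ with $m\geq 1$, and let $X^\ast$ be the set of words over $X$. A formal power series $d$ assigns a coefficient $\langle d,\eta\rangle\in\re^\ell$ to each word $\eta$. It is {\em proper} if $\langle d,\emptyset\rangle=0$. Its {\em Chen--Fliess series} is
\[
F_d[v](t)=\sum_{\eta\in X^\ast}\langle d,\eta\rangle E_\eta[v](t),\qquad
E_{x_i\eta}[v](t)=\int_0^t v_i(\tau)E_\eta[v](\tau)\,d\tau,
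\]
where $E_\emptyset=1$ and $v_0=1$ \cite{Fliess81}. The set $\LC$ of {\em locally convergent} series is defined by bounds of the form $|\langle d,\eta\rangle|\leq K_dM_d^{|\eta|}|\eta|!$. Write $B(R)$ for the closed ball of radius $R$ in $L_\infty^m[0,T]$. For locally convergent $d$ and any $R$, the series $F_d$ converges uniformly on $B(R)$ when $T$ is small \cite{Gray-Wang}. It has the {\em formal realization} \cite{GE21,Kawski-Sussmann}
\begin{equation}\label{eq:formal}
\dot z=\sum_{i=0}^m x_iz\,v_i,\quad z(0)=\mathbf 1,\quad F_d[v](t)=\langle d,z(t)\rangle .
\end{equation}

The {\em Lie rank} $\rho_L(d)$ is the rank of the array $\langle d_k,\eta p\rangle$. Its rows are indexed by a component $k$ and a word $\eta$, and its columns by the Lie polynomials $p$ over $X$. By Fliess's theorem \cite{Fliess83} (see also \cite{BLM}), a locally convergent $d$ has finite Lie rank if and only if $F_d$ is locally the input-output map of an analytic system
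\begin{equation}\label{eq:system}
\dot z=f_0(z)+\sum_{i=1}^m f_i(z)v_i,\quad z(0)=0,\quad y=h(z),
\end{equation}
and $\rho_L(d)$ is the least dimension of such a system. In this case $\langle d,\eta\rangle=L_\eta h(0)$, where $L_{x_{i_1}\cdots x_{i_k}}=L_{f_{i_k}}\cdots L_{f_{i_1}}$. In a minimal realization the differentials of the functions $L_\eta h_k$ span the cotangent space at the origin.

\begin{definition}\label{def:node}
A scalar, locally convergent series $c$ over $\{x_0,x_1\}$ is an \bfem{admissible node} if
\begin{enumerate}
\item[(N1)] $\rho_L(c)$ is finite;
\item[(N2)] every word in the support of $c$ ends in $x_1$;
\item[(N3)] some word in the support contains $x_1$ exactly once;
\item[(N4)] some word in the support contains $x_1$ more than once.
\end{enumerate}
\end{definition}

An admissible node $c$ is fixed from now on, and $\kappa$ denotes various constants that depend only on $c$. Let $F$ be the input-output map of a minimal realization of $c$. By the spanning property, (N2) says that $f_0(0)=0$ and $h(0)=0$. So for every $T$ there is a $\delta>0$ such that inputs with $\norm{u}_\infty\leq\delta$ keep the state in a compact subset of the domain of the realization on $[0,T]$. Any such $\delta$ can be used below.

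The map $F$ has a Volterra expansion $F[u]=\sum_{k=1}^jF_k[u]+O(\norm{u}_\infty^{j+1})$ for each $j$ \cite{Brockett,Lesiak-Krener}. In terms of the gaps $\tau_i$ between successive integration times, the kernel of $F_k$ is
\[
\sum_{j_1,\ldots,j_k}\langle c,x_0^{j_1}x_1\cdots x_0^{j_k}x_1\rangle\prod_{i=1}^k\frac{\tau_i^{j_i}}{j_i!}
=L_{f_1}e^{\tau_kL_{f_0}}\cdots L_{f_1}e^{\tau_1L_{f_0}}h(0).
\]
This is an exponential polynomial, since $L_{f_0}$ acts on the finite dimensional spaces of jets at the equilibrium. Convolution operators will be identified with their transfer functions. By (N3), $H:=F_1$ is a nonzero, strictly proper rational function. Its degree is at most $\rho_L(c)$, with equality exactly when the linearization of the minimal realization is controllable and observable.

By (N4), there is a least $r\geq2$ with $F_r\neq0$. Let $H_r$ be the symmetric $r$-linear operator with diagonal $F_r$. Then $H_r(u_1,\ldots,u_r)$ is a finite sum of nested expressions
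\begin{equation}\label{eq:nested}
S_1\big(u_{\pi(1)}\,S_2\big(u_{\pi(2)}\cdots S_r(u_{\pi(r)})\big)\big),
\end{equation}
where $\pi$ is a permutation and the $S_i$ are strictly proper rational functions. The Laplace transform $\hat H_r(s_1,\ldots,s_r)$ of its symmetric kernel is the sum of the corresponding products $\prod_iS_i(s_{\pi(i)}+\cdots+s_{\pi(r)})$. It is a nonzero rational function.

Finally, let $C_0$ denote the continuous signals on $[0,T]$ that vanish at $t=0$, and let $\norm{\cdot}_t$ be the supremum norm on $[0,t]$. The integrator is $I=1/s$, and for $\omega>0$
\begin{equation}\label{eq:J}
J_\omega:=\frac{\omega}{s+\omega}=I\,\omega(1-J_\omega)=\omega(1-J_\omega)I .
\end{equation}
The filter $J_\omega$ does not increase $\norm{\cdot}_t$. As $\omega\to\infty$, it tends to the identity uniformly on compact subsets of $C_0$. It also does so uniformly on $B(R)$ in the weak* topology, in which $B(R)$ is a compact metrizable space.

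\section{The Cost of an Operator}
\label{sec:cost}

The networks considered here are the additive interconnections of \cite{GE21} with identical nodes, affine input weights and a linear readout.

\begin{definition}
A \bfem{network} with $N$ nodes on $B(R)$ is a system of equations
\[
y_i=F[u_i],\;\; i=1,\ldots,N,\qquad u=My+M_{\rm in}v+b,
\]
with output $M_{\rm out}y$, that has a solution with $\norm{u}_\infty\leq\delta$ for every $v\in B(R)$. The matrices $M,M_{\rm in},M_{\rm out}$ and the vector $b$ are real and constant. The \bfem{cost} $\nu_{T,R}(G)$ of an operator $G$ is the least $N$ such that $G$ is a uniform limit on $B(R)$ of input-output maps of networks with $N$ nodes. It is infinite if there is no such $N$.
\end{definition}

If $G$ is defined for all bounded inputs, put $\nu(G)=\sup_R\nu_{T,R}(G)$. The phrase {\em finite cost} will mean that $\nu(G)$ is bounded independently of $T$ and $\delta$. A fixed signal is regarded as an operator that ignores its input, and a complex signal as a pair of real ones.

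A network is a system of the form \eqref{eq:system} of dimension $N\rho_L(c)$ with trajectories in a compact set. Its input-output map is therefore continuous from the weak* topology of $B(R)$ to $C_0$. Every $G$ with $\nu(G)<\infty$ inherits this property. In particular, it is uniformly continuous on each ball and maps the ball to a compact subset of $C_0$.

\begin{lemma}\label{lem:rules}
The cost has the following properties.
\begin{enumerate}
\item If $G_j\to G$ uniformly on balls, then $\nu(G)\leq\sup_j\nu(G_j)$.
\item A linear map applied to the outputs does not increase the cost. If $a$ is an affine map, then $v\mapsto(G_1[v],G_2[a(v,G_1[v])])$ has cost at most $\nu(G_1)+\nu(G_2)$.
\item Let $\Psi[v,w]\in C_0$ be defined for bounded $v$ and $w\in C_0$. Assume that on each bounded set there is a constant $K$ with
\[
\norm{\Psi[v,w]-\Psi[v,w']}_t\leq K\int_0^t\norm{w-w'}_\tau\,d\tau .
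\]
Assume that $w=\Psi[v,w]$ has a solution $w^\ast[v]$, bounded and equicontinuous as $v$ ranges over any ball. If $(v,w)\mapsto\Psi[v,Jw]$ is the restriction of an operator of cost at most $N$, either for $J=1$ or for every $J=J_\omega$, then $\nu(w^\ast)\leq N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim and the statement about linear maps are immediate. For the cascade, approximate $G_2$ on a ball slightly larger than the range of its argument. Then approximate $G_1$ and use the uniform continuity of $G_2$. Note that only the cost of $G_2$ on that ball is involved.

For the third claim, let $R'$ bound $w^\ast$ on $B(R)$. Choose a network with $N$ nodes whose map $\Psi'$ is within $\eps$ of $\Psi[v,Jw]$ when $v\in B(R)$ and $\norm{w}_T\leq R'+1$. Let ${\rm sat}$ denote componentwise truncation at level $R'+1$. For each $v$, Schauder's theorem provides a solution of $w={\rm sat}\,\Psi'[v,w]$. Since $w^\ast={\rm sat}\,\Psi[v,w^\ast]$,
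\[
\norm{w-w^\ast}_t\leq\eps+KT\norm{Jw^\ast-w^\ast}_T+K\int_0^t\norm{w-w^\ast}_\tau\,d\tau .
\]
By Gronwall's inequality, $w-w^\ast$ is uniformly small when $\eps$ is small and $\omega$ is large. The truncation is then inactive, so $w=\Psi'[v,w]$. Connecting the outputs of $\Psi'$ to its inputs $w$ gives the required network.
\end{proof}

An operation as in part (2), which keeps the existing outputs and creates new ones, will be called {\em appending}. The limits
\[
Hu=\lim_{\eps\to0}\frac{F[\eps u]}{\eps},\qquad
F_r[u]=\lim_{\eps\to0}\frac{F[2\eps u]-2F[\eps u]}{(2^r-2)\eps^r}
\]
show that $\nu(H)\leq1$ and $\nu(F_r)\leq2$. By polarization, $H_r$ has finite cost. A complex rational function $S(x)$ with no pole at $0$ can be written as $S(0)+\gamma^T(1-xA)^{-1}x\beta$ with a matrix $A$ of size $\deg S$. Applying part (3) to $w=H(Aw+\beta v)$ shows that the filter $S(H)$ can be appended to any output at a cost of at most $2\deg S$.

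\section{Synthesis of Integrators and Multipliers}
\label{sec:synthesis}

The linear part of the node yields only rational functions of $H$. The nonlinear part will be used to shift frequencies, which produces further transfer functions.

Let $\cC$ be the space of smooth complex functions on $\re$ that vanish for $t\leq0$. Every nonzero polynomial in $d/dt$ is bijective on $\cC$. Hence, the field $\C(s)$ acts on $\cC$ with $s=d/dt$, and
\begin{equation}\label{eq:commute}
S(s)\,e^{\mu t}=e^{\mu t}S(s+\mu),\qquad S(s)\,t=tS(s)+S'(s).
\end{equation}
The finite sums $\sum t^je^{\mu t}S_{j\mu}(s)$ form an algebra $\cD$ of operators. This representation is unique, as is seen by clearing denominators on the right. The number $\mu\in\C$ will be called the {\em shift} of a term.

Each nonconstant $w\in\C(s)$ makes $\cD$ a module over the principal ideal domain $\C(x)[y]$, where $x$ and $y$ act as left and right multiplication by $w$. Let $\Pi_\mu(x,y)$ be the irreducible equation of the plane curve $Z_\mu$ parameterized by $(w(s+\mu),w(s))$. By \eqref{eq:commute}, $\Pi_\mu^{j+1}$ annihilates $t^je^{\mu t}S(s)$. So $\cD$ is a torsion module. A primary component of an element of $\cD$ is the sum of all its terms whose shifts give one particular curve. Every submodule contains the primary components of its elements.

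Let $\cA_0$ consist of those elements of $\cD$ that are restrictions of operators of finite cost. The extension is unique by weak* continuity. Define
\[
\cA=\bigcup_{j\geq0}H^{-j}\cA_0,\qquad \cK=\cA\cap\C(s).
\]
Similarly, let $\cW$ be the set of $\theta\in\C(s)$ such that some $H^j\theta$ is the Laplace transform of a signal of finite cost.

\begin{lemma}\label{lem:algebra}
The set $\cA$ is an algebra, $\cK$ is a field containing $\C(H)$, and $\cW$ is a $\cK$-vector space containing $1/s$.
\end{lemma}

\begin{proof}
The vector space $\cA_0$ contains $H$. It is closed under composition and under left multiplication by $S(H)$ when $S$ has no pole at $0$. Thus, $\cA$ contains $1$ and is a submodule of $\cD$ for $w=H$. The element $y$ acts injectively on this torsion module and hence bijectively. So $\cA H^{-1}=\cA$. Together with $\cA\cA_0\subseteq\cA$, this shows that $\cA$ is an algebra. The ring $\cK$ lies between $\C(H)$ and its finite extension $\C(s)$, so it is a field. The last claim follows by composition, since $H/s$ is the transform of the response of $H$ to a constant bias.
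\end{proof}

The next lemma shows that the only possible obstruction is a rotational symmetry of complex time.

\begin{lemma}\label{lem:field}
There is an integer $g\geq1$ such that $\cK=\C(s^g)$ and $\cW=s^{-1}\cK$.
\end{lemma}

\begin{proof}
By L\"uroth's theorem, $\cK=\C(w)$ for some $w$. Use this $w$ for the module structure, so that $\cA$ is again a submodule. The group $\Gamma=\{\zeta\in\C^\ast:w(\zeta s)=w(s)\}$ is finite. Let $g$ be its order. Fix any $\vartheta\in s\cW$. Let $\kk\subset\C$ be a countable, algebraically closed field containing the coefficients of $H$, $w$, $\vartheta$ and all the $S_i$ in \eqref{eq:nested}. Choose $\lambda_2,\ldots,\lambda_r\in\C$ algebraically independent over $\kk$, and put $\Lambda=\lambda_2+\cdots+\lambda_r$.

{\em Step 1.} Consider a number of the form
\begin{equation}\label{eq:shift}
\mu=\alpha+\sum_{j\in U}\lambda_j',\qquad \alpha\in\kk,\quad U\subseteq\{2,\ldots,r\},\quad w(\lambda_j')=w(\lambda_j),
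\end{equation}
where $\alpha=0$ if $U=\{2,\ldots,r\}$. Suppose that $\sigma$ is algebraic over $\C(s)$ and
\begin{equation}\label{eq:functional}
w(\sigma)=w(s),\qquad w(\sigma+\mu)=w(s+\Lambda).
\end{equation}
The claim is that $U=\{2,\ldots,r\}$, and that $\sigma=\zeta s$ and $\lambda'_j=\zeta\lambda_j$ for a single $\zeta\in\Gamma$.

Put $\lambda_1=s$ and $\lambda_1'=\sigma$. Extend the derivations $\partial/\partial\lambda_j$ to the algebraic closure of $\kk(\lambda_1,\ldots,\lambda_r)$. Each $\lambda_j'$ is algebraic over $\kk(\lambda_j)$. The element $\sigma+\mu$ is algebraic over $\kk(\lambda_1+\cdots+\lambda_r)$, so all $r$ derivations take the same value $\zeta$ on it. Since $\zeta=d\sigma/ds\neq0$, no index is missing from $U$, and $d\lambda_j'/d\lambda_j=\zeta$ for all $j$. Being algebraic over both $\kk(\lambda_1)$ and $\kk(\lambda_2)$, the element $\zeta$ lies in $\kk$. Therefore, $\lambda_j'=\zeta\lambda_j+b_j$ with $b_j\in\kk$, and identically in $s$
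\[
w(\zeta s+b_j)=w(s)=w(\zeta s+b_1+\cdots+b_r).
\]
A nonconstant rational function has no nonzero period. So each $b_j$ equals $b_1+\cdots+b_r$. As $r\geq2$, they all vanish, which proves the claim.

{\em Step 2.} For $j=2,\ldots,r$, choose $\theta_j\in\cW$ with finite poles in $\kk$ and $\theta_j(\lambda_j)\neq0$. One possible choice is $\theta_j=1/s$. For large $k$, the function $H^k\theta_j/(w-w(\lambda_j))$ is the transform of a signal $u_j$ of finite cost. Its poles either lie in $\kk$ or are simple and satisfy $w(\lambda_j')=w(\lambda_j)$. Let $a_j(\lambda_j')$ be the residue at such a point $\lambda_j'$. It vanishes exactly when $\theta_j(\lambda_j')=0$.

Expand the operator $H_r(\cdot,u_2,\ldots,u_r)$ using \eqref{eq:nested}. A filter $S_i$ that acts only on fixed signals sends an exponential $e^{\mu t}$ with $\mu\notin\kk$ to $S_i(\mu)e^{\mu t}$ plus terms with exponents in $\kk$. It never creates new exponents outside $\kk$. The other filters are moved to the right by \eqref{eq:commute}. It follows that the operator belongs to $\cA_0$ and that all its shifts have the form \eqref{eq:shift}. The terms with $U=\{2,\ldots,r\}$ are $e^{\mu t}\hat H_r(s,\lambda_2',\ldots,\lambda_r')\prod_ja_j(\lambda_j')$.

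If $Z_\mu=Z_\Lambda$, then the generic point of $Z_\Lambda$ is attained by the parameterization of $Z_\mu$, so \eqref{eq:functional} has a solution. Conversely, $Z_{\zeta\Lambda}=Z_\Lambda$ for $\zeta\in\Gamma$. By Step 1, the primary component belonging to $Z_\Lambda$ is
\[
A=\sum_{\zeta\in\Gamma}e^{\zeta\Lambda t}A_\zeta(s)\in\cA,\qquad
A_\zeta(s)=\hat H_r(s,\zeta\lambda_2,\ldots,\zeta\lambda_r)\prod_{j=2}^ra_j(\zeta\lambda_j),
\]
and $A_1\neq0$. The same construction with $-\lambda_j$ in place of $\lambda_j$ gives an element $\tilde A=\sum_\zeta e^{-\zeta\Lambda t}\tilde A_\zeta(s)$ of $\cA$ with $\tilde A_1\neq0$.

{\em Step 3.} One has $Z_\mu=Z_0$ only for $\mu=0$. So for every $S\in\cK$, the part of $\tilde ASA$ with shift zero lies in $\cA$. That is,
\[
\sum_{\zeta\in\Gamma}D_\zeta(s)S(s+\zeta\Lambda)\in\cK,\qquad D_\zeta(s)=\tilde A_\zeta(s+\zeta\Lambda)A_\zeta(s).
\]
Let $\sigma$ be any root of $w(\sigma)=w(s)$. Elements of $\cK$ have the same value at $s$ and $\sigma$, so
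\[
\sum_{\zeta\in\Gamma}D_\zeta(s)S(s+\zeta\Lambda)=\sum_{\zeta\in\Gamma}D_\zeta(\sigma)S(\sigma+\zeta\Lambda),\qquad S\in\cK .
\]
This is a linear relation among embeddings of $\cK$ into the algebraic closure of $\C(s)$. Those on the left are pairwise distinct, and $D_1\neq0$. By Dedekind's lemma on the independence of characters, there is a $\zeta$ with $D_\zeta\neq0$ and $w(\sigma+\zeta\Lambda)=w(s+\Lambda)$. Step 1, applied with $\lambda_j'=\zeta\lambda_j$, gives $\sigma=\zeta s$. Hence, $\deg w=g$, and so $\cK=\C(s^g)$.

The argument also shows that $A_\zeta\neq0$ for every $\zeta\in\Gamma$ and every allowed choice of the $\theta_j$. If $\vartheta(\zeta s)\neq\vartheta(s)$ for some $\zeta\in\Gamma$, then $\theta_2=(\vartheta(s)-\vartheta(\zeta\lambda_2))/s$ is allowed and gives $A_\zeta=0$. Therefore, $\vartheta\in\C(s^g)$, which proves that $\cW=s^{-1}\cK$.
\end{proof}

Passing to limits requires a bound on the cost that is uniform in the coefficients.

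\begin{lemma}\label{lem:uniform}
There is an integer $p$ such that the cost of any $S\in\cK$ with $S=O(s^{-p})$ at infinity is bounded in terms of $c$ and $\deg S$ alone.
\end{lemma}

\begin{proof}
Let $\cR_0$ be the local ring of $\C[H]$ at $H=0$. Its integral closure $\cR$ in $\cK$ consists of the elements with no pole at any zero of $H$, including $s=\infty$. This is a free $\cR_0$-module with a finite basis $\{e_i\}$. Choose $j\geq1$ so that all $H^je_i$ have finite cost. The coordinates of $S\in\cR$ are the traces of $Se_i^\ast$, where $\{e_i^\ast\}$ is the dual basis. Their degrees as functions of $H$ are thus bounded in terms of $\deg S$, and so is the cost of $H^jS$.

Take $p$ to be the order of the zero of $H^j$ at infinity, and let $S\in\cK$ be $O(s^{-p})$. Choose a nonconstant $Q\in\C[s^g]$ divisible by the numerator of $H$ and the denominator of $SH^{-j}$, with degree bounded in terms of $\deg S$. Then $SH^{-j}Q/(Q+\eps)\in\cR$ for $\eps\neq0$. Since $S(1+\eps Q^{-1})^{-1}\to S$ in operator norm on $[0,T]$ as $\eps\to0$, the claim follows from Lemma~\ref{lem:rules}.
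\end{proof}

The symmetry can be real. For the node $F[u]=I^3u+(I^3u)^2$, every signal generated by an unforced network is a power series in $t^3$. But the symmetry does not survive uniform limits, because networks of bounded size can generate narrow pulses.

\begin{lemma}\label{lem:g}
The integer in Lemma~\ref{lem:field} is $g=1$.
\end{lemma}

\begin{proof}
Suppose that $g\geq2$, and enlarge $p$ to a multiple of $g$. Call an entire function {\em symmetric} if it is a power series in $t^g$. A symmetric exponential polynomial that is $O(t^p)$ at $t=0$ is the step response of a filter covered by Lemma~\ref{lem:uniform}. Its cost is therefore bounded in terms of the degree of its transform. This applies to the elements of $\cP=t^p\C[t^g]$. If $u_1,\ldots,u_r\in\cP$, then $H_r(u_1,\ldots,u_r)$ has finite cost. Its transform lies in $\cW=s^{-1}\C(s^g)$, so it is symmetric. By truncating Taylor series, the same is true for all symmetric arguments that are $O(t^p)$.

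Fix $\lambda>0$ transcendental over $\kk$, and put $E=e^{-\lambda t^g}$. The degree of an element of $\C[t]E$ means that of its polynomial factor. The following fact is a consequence of counting dimensions. If a linear map from a subspace of finite codimension in a polynomial ring in one variable to that ring has finite dimensional kernel and raises degrees by a bounded amount, then its image has finite codimension.

Let $V$ be either $\C[t]$ or $\C[t]E$, and let $P/Q$ be a strictly proper filter. For $\phi\in t^{\deg Q}V$, this filter maps $Q(d/dt)\phi$ to $P(d/dt)\phi$. It thus maps a subspace of finite codimension in $V$ into $V$, raising degrees by a bounded amount. Now select $u_1\in\cP E$ and $u_2,\ldots,u_r\in\cP$ in this order. At stage $j$, require that every subexpression of \eqref{eq:nested} involving only $u_1,\ldots,u_j$ lie in $\C[t]E$ if it involves $u_1$, and in $\C[t]$ otherwise. By the preceding observation, this is ensured by finitely many linear conditions on $u_j$.

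Let $k_0$ be the lowest order homogeneous part of the symmetric kernel of $H_r$. It is a nonzero function that is polynomial on each ordered sector. If $u_j=t^{a_j}+\cdots$, then the lowest order term that can occur in $H_r(u_1,\ldots,u_r)$ has coefficient
\[
\varrho(a)=\int_{[0,1]^r}k_0(1-\tau_1,\ldots,1-\tau_r)\,\tau_1^{a_1}\cdots\tau_r^{a_r}\,d\tau .
\]
This is a rational function of $a$. It is nonzero because a bounded function on a cube is determined by its moments. Infinitely many orders $a_j$ are possible at each stage. So $u_1,\ldots,u_{r-1}$ can be fixed in such a way that $\varrho$ vanishes for only finitely many $a_r$. The map $u_r\mapsto H_r(u_1,\ldots,u_r)$ is then defined on a subspace of finite codimension in $\cP$, takes values in $\C[t^g]E$, has finite dimensional kernel, and raises degrees by a bounded amount. Its image has finite codimension in $\C[t^g]E$.

Let $u\in\cP E$. Its derivatives of orders $p,p+g,p+2g,\ldots$ all lie in $\C[t^g]E$. So there are a nonzero $Q\in s^p\C[s^g]$ and a $u_r\in\cP$ with
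\begin{equation}\label{eq:pulse}
Q(d/dt)u=H_r(u_1,\ldots,u_r).
\end{equation}
Consequently, $u=Q^{-1}H_r(u_1,\ldots,u_r)+\phi$, where $Q(d/dt)\phi=0$, and $\phi$ is symmetric and $O(t^p)$. For $u=u_1$ this is a linear Volterra equation for $u_1$, so $u_1$ has finite cost by Lemma~\ref{lem:rules}(3). Taking next $u=t^pE$ shows that $t^pE$ has finite cost.

The resulting bound depends only on $c$ and the degrees of the polynomials in these two instances of \eqref{eq:pulse}. Any other positive number transcendental over $\kk$ is the image of $\lambda$ under an automorphism of $\C$ fixing $\kk$. Applying the automorphism to all Taylor coefficients preserves \eqref{eq:pulse} and the degrees. So the same bound holds for arbitrarily large $\lambda$. When normalized to have integral one, $t^pe^{-\lambda t^g}$ concentrates at $t=0$ as $\lambda\to\infty$. Its image under $I^p$ then tends uniformly on $[0,T]$ to $t^{p-1}/(p-1)!$. It follows that $s^{-p}\in\cW=s^{-1}\C(s^g)$. This is impossible, since $g$ divides $p$.
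\end{proof}

\begin{theorem}\label{thm:gates}
For any admissible node, the integrator $I$ has finite cost. Moreover, the product of any two outputs of an operator $G$ with $\nu(G)<\infty$ can be appended at a cost of at most $\kappa$.
\end{theorem}

\begin{proof}
Since $\cK=\C(s)$, the filters $IJ_\omega^p$ have bounded cost by Lemma~\ref{lem:uniform}. They converge to $I$, so $I$ has finite cost. As at the end of Section~\ref{sec:cost}, any proper rational filter $S$ can now be appended at a cost of at most $\kappa\deg S$.

Call an $r$-linear operator $\Theta$ on $\cC$ {\em available} if $I^j\Theta(I^j\cdot,\ldots,I^j\cdot)$ has finite cost for large $j$. The available operators form a vector space that contains $H_r$ and is stable under differentiating an argument. For a polynomial $\Pi=\sum_\alpha\Pi_\alpha s_1^{\alpha_1}\cdots s_r^{\alpha_r}$, put
\[
\Theta_\Pi(u_1,\ldots,u_r)=\sum_\alpha\Pi_\alpha u_1^{(\alpha_1)}\cdots u_r^{(\alpha_r)}.
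\]
Differentiating the $i$-th argument of $H_r$ multiplies $\hat H_r$ by $s_i$. Clearing the denominator of $\hat H_r$ thus shows that $\Theta_\Pi$ is available for some $\Pi\neq0$.

For large integers $k_i$, the differential operator $\Theta_\Pi(\cdot,t^{k_2},\ldots,t^{k_r})$ belongs to $\cA$, and its coefficients are polynomials divisible by $t$. Its symbol at $t=1$ is a nonzero polynomial in $(s,k_2,\ldots,k_r)$, so the $k_i$ can be chosen to make the operator nonzero. Repeated commutators with $s$ reduce it to the form $tP(s)+Q(s)$ with $P\neq0$. Hence, $t\in\cA$. It follows that $I^jt$ and $tI^j=I^jt+jI^{j+1}$ have finite cost for large $j$. By the same identity, availability is preserved when an argument or the value is multiplied by $t$. Now
\[
\Theta_\Pi(\ldots,tu_i,\ldots)-t\,\Theta_\Pi(\ldots,u_i,\ldots)=\Theta_{\partial\Pi/\partial s_i}(\ldots,u_i,\ldots),
\]
and some partial derivative of $\Pi$ is a nonzero constant. So the pointwise product $\Theta_1$ is available.

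In view of \eqref{eq:J}, there is a $j$ such that $J_\omega^j(J_\omega^ju_1\cdots J_\omega^ju_r)$ has cost at most $\kappa$ for all $\omega$. Substitute the two outputs $G_1[v]$ and $G_2[v]$ for $u_1$ and $u_2$, and the constant $1$ for the other arguments. On a ball, the outputs range over a compact subset of $C_0$. In addition, $J_\omega^j1\to1$ boundedly, and uniformly away from $t=0$. The limit as $\omega\to\infty$ is therefore $G_1[v]G_2[v]$, uniformly on balls.
\end{proof}

\section{Synthesis of State Space Systems}
\label{sec:simulation}

The first step is to show that the cost of a static nonlinearity is bounded in terms of its numbers of arguments and values. Storing a table in one real parameter by Kronecker's theorem is the device used in \cite{SYZ,Yarotsky}. Here a moving grid and an integration remove the errors at the cell boundaries.

\begin{lemma}\label{lem:static}
Let $G$ have $k$ outputs and $\nu(G)<\infty$, and let $\Phi:[0,T]\times\re^k\to\re^l$ be continuous. Then $I[\Phi(t,G)]$ can be appended at a cost of at most $\kappa(k+l)$. If $\Phi(0,0)=0$, the same is true of $\Phi(t,G)$. In particular, every scalar signal in $C_0$ has cost at most $\kappa$.
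\end{lemma}

\begin{proof}
Let $G_1$ be any scalar output and $a$ an affine function of the inputs. Then $I[aG_1]$ is the limit of $I[(J_\omega a)G_1]$. The convergence is uniform on balls, since the functions $1_{[0,t]}G_1[v]$ form a compact subset of $L_1$. So $I[aG_1]$ can be appended at cost $\kappa$. For $\mu\in\C$, the signal $w=e^{\mu Ia}-1$ solves $w=\mu I[a(1+w)]$, and thus has cost at most $\kappa$ by Lemma~\ref{lem:rules}(3). By \eqref{eq:J}, $G_1$ is the limit of $Ia$ with $a=\omega(1-J_\omega)G_1$. Hence, $e^{\mu G_1}-1$ can also be appended at cost $\kappa$. Constants are supplied by the biases, so exponentials and cosines of outputs can be used as arguments of further operations.

By \eqref{eq:J} again, it suffices to bound the cost of $a\mapsto I[\Phi(t,Ia)]$ for a $k$-dimensional input $a\in B(R)$. For large $\Omega$ define
\[
q_0=\Omega(R+1)t,\qquad q_j=q_0+\Omega\,Ia_j,\quad j=1,\ldots,k,
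\]
so that $\dot q_j\geq\Omega$. The integer vector $\lfloor q\rfloor$ takes finitely many values and determines $(t,Ia(t))$ to within $2/\Omega$. Given $\eps>0$, fix $\Omega$ so that $\Phi(t,Ia(t))$ is within $\eps$ of some function $\Phi^\ast(\lfloor q(t)\rfloor)$. Let $K$ bound $\Phi^\ast$.

Choose $\alpha\in\re^{k+1}$ with $e^{\alpha_0},\ldots,e^{\alpha_k}$ algebraically independent over $\mathbb Q$. The numbers $e^{\alpha\cdot\iota}$, $\iota\in\mathbb Z^{k+1}$, are then linearly independent over $\mathbb Q$. By Kronecker's theorem, there are real $\theta_1,\ldots,\theta_l$ with
\[
|K\cos(\theta_ie^{\alpha\cdot\iota})-\Phi_i^\ast(\iota)|<\eps
\]
for each value $\iota$ of $\lfloor q\rfloor$. Let $p_\gamma(x)$ be the multiple of $e^{\gamma\cos2\pi x}$ with integral one over a period, and put $\sigma_\gamma(x)=\int_0^xp_\gamma-\frac12$. As $\gamma\to\infty$, $\sigma_\gamma(x)\to\lfloor x\rfloor$ uniformly at any fixed distance $\eps'>0$ from the integers. The time that $q_j$ spends within $\eps'$ of an integer is $O(\eps')$, uniformly in $a$. So for large $\gamma$,
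\[
I\Big[K\cos\Big(\theta_i\exp\sum_{j=0}^k\alpha_j\sigma_\gamma(q_j)\Big)\Big],\qquad i=1,\ldots,l,
\]
is within $3\eps T$ of $I[\Phi(t,Ia)]$. Since $\sigma_\gamma(q_j)=I[\dot q_j\,p_\gamma(q_j)]-\frac12$, these expressions require $O(k+l)$ of the operations above.
\end{proof}

\begin{definition}
A \bfem{memory} of rank $n$ is a linear operator
\[
Lu(t)=P(t)\int_0^tQ(\tau)u(\tau)\,d\tau,
\]
where $P$ and $Q$ are real analytic matrix functions on $[0,T]$, the $n$ columns of $P$ are linearly independent functions, and so are the $n$ rows of $Q$.
\end{definition}

A real, strictly proper, scalar transfer function of degree $n$ is a memory of rank $n$, as is seen from a minimal realization. The next theorem says that a memory is all that is needed, apart from an overhead proportional to the number of terminals.

\begin{theorem}\label{thm:memory}
Let $c$ be an admissible node and $T,R>0$. Let $G$ be the input-output map of a smooth system \eqref{eq:system} of dimension at most $n$ with $\ell$ outputs and $h(0)=0$. Assume that its trajectories for $v\in B(R)$ stay in a compact subset of its domain on $[0,T]$. If $L$ is a memory of rank $n$ with $m'$ inputs and $\ell'$ outputs, then
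\[
\nu_{T,R}(G)\leq\nu(L)+\kappa(m+\ell+m'+\ell').
\]
\end{theorem}

\begin{proof}
After a cutoff and the addition of idle states, the system is defined on $\re^n$ with compactly supported data. By weak* continuity, $G[J_\omega v]\to G[v]$ uniformly on balls. Furthermore, $G$ is recovered from $IG$ through \eqref{eq:J} at cost $\kappa\ell$. It is thus enough to fix $\omega$, put $\bar v=J_\omega v$, and approximate the output $w$ of
\[
\dot z=f(z,\bar v),\quad \dot w=h(z),\quad z(0)=0,\quad w(0)=0,
\]
where $f$ is the right side of \eqref{eq:system}. On a ball, the signals $\bar v$ are uniformly bounded and uniformly Lipschitz.

Polynomials in $z$ are spanned by powers of linear forms. After an arbitrarily small perturbation near the trajectories, it can therefore be assumed that
\[
(f(z,\bar v),h(z))=\frac1K\sum_{k=1}^K\varphi_k(a_k^Tz,\bar v)\,(b_k,e_k),
\]
where $a_k,b_k\in\re^n$, $e_k\in\re^\ell$, and the scalar functions $\varphi_k$ are smooth with compact support. Divide $[0,T]$ into slots of length $\Delta$, and assign to slot $j$ the index $k\equiv j \pmod K$. Consider any recursion
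\begin{equation}\label{eq:scheme}
(z_{j+1},w_{j+1})=(z_j,w_j)+\Delta\big(\varphi_k(a_k^Tz_j,\bar v(j\Delta))+O(\Delta)\big)(b_k,e_k)
\end{equation}
starting at zero. Then $K$ consecutive steps form an Euler step with error $O(\Delta^2)$. So the recursion converges to the solution as $\Delta\to0$, uniformly in $v$.

The recursion is implemented with two scalar registers, initially zero:
\begin{equation}\label{eq:registers}
\begin{aligned}
\dot q_1&=-\gamma\chi_1q_1+\psi^TL[\phi\,q_2],\\
\dot q_2&=-\gamma\chi_1q_2+\chi_3\,\varphi_k(q_1,\bar v).
\end{aligned}
\end{equation}
The output is $w=I[\Delta\chi_4e_kq_2]$. In each slot, $\chi_i\geq0$ is a continuous function with integral one supported inside the $i$-th quarter. The continuous vector functions $\psi$ and $\phi$ are supported inside the second and fourth quarters, respectively, and their integrals over the slot satisfy
\[
\int\psi^TP\,dt=a_k^T,\qquad\int Q\phi\,dt=\Delta b_k .
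\]
They exist because, by analyticity, the columns of $P$ and the rows of $Q$ remain independent on every subinterval.

Put $z(t)=\int_0^tQ\phi\,q_2$, so that $L[\phi\,q_2]=Pz$. The first quarter of a slot multiplies both registers by $e^{-\gamma}$. Suppose for a moment that it sets them to zero. The second quarter then loads $a_k^Tz$ into $q_1$. The third loads an average of $\varphi_k(q_1,\bar v)$ into $q_2$. The fourth adds $\Delta q_2(b_k,e_k)$ to $(z,w)$. This is \eqref{eq:scheme}, and $w$ varies by $O(\Delta)$ within the slot. For fixed $\Delta$ there are finitely many slots, and the remaining three quarters of each define a map that is Lipschitz uniformly in $v$ and $\gamma$. So the error due to the incomplete reset tends to zero uniformly as $\gamma\to\infty$.

Equations \eqref{eq:registers} have the form $q=\Psi[v,q]:=I[\Phi(t,q,\bar v,L[\phi\,q_2])]$, where $\Phi$ is continuous and is globally Lipschitz in all arguments other than $t$. By Lemma~\ref{lem:static}, the operators $\Psi[v,J_{\omega'}q]$ have cost at most $\nu(L)+\kappa(m+m'+\ell')$. Lemma~\ref{lem:rules}(3) gives the same bound for $v\mapsto q$. Appending $w$ costs at most $\kappa\ell$.
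\end{proof}

\begin{corollary}\label{cor:upper}
For $c$, $T$, $R$ and $G$ as in Theorem~\ref{thm:memory},
\[
\nu_{T,R}(G)\leq\frac{n}{\deg H}+\kappa(m+\ell).
\]
\end{corollary}

\begin{proof}
The cascade $H^N$ is a memory of rank $N\deg H$ and has cost at most $N$. Take $N=\lceil n/\deg H\rceil$.
\end{proof}

\section{Networks of Minimal Size}
\label{sec:main}

The lower bounds rest on the fact that the Lie rank can be detected along a single trajectory of the formal realization. The next lemma is a variant of Jakubczyk's description of rank through switching times \cite{Jakubczyk}. Its second case is in the spirit of Sontag's nonsingular controls \cite{Sontag}. Put $\Xi=\{x_0,x_0+\frac R2x_1,\ldots,x_0+\frac R2x_m\}$. Each $\xi\in\Xi$ corresponds to a constant input, which over a duration $\tau$ multiplies the state of \eqref{eq:formal} on the left by $e^{\tau\xi}$.

\begin{lemma}\label{lem:rank}
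Let $d\in\LC$, and let $k$ be a positive integer. Assume either that $Y=\Xi$ and $k\leq\rho_L(d)$, or that $Y=\{x_1,\ldots,x_m\}$ and $k\leq\rho_L(d)-1$. Then there are a piecewise constant input $\phi\in B(R/2)$, times $0<s_1<\cdots<s_k<t_1<\cdots<t_k<T$, elements $\xi_j\in Y$ and components $d_{(i)}$ of $d$ such that the matrix
\begin{equation}\label{eq:matrix}
\big[\langle d_{(i)},z(t_i)z(s_j)^{-1}\xi_jz(s_j)\rangle\big]_{i,j=1}^k
\end{equation}
is nonsingular, where $z$ solves \eqref{eq:formal} with input $\phi$.
\end{lemma}

\begin{proof}
The brackets $[\cdots[\xi,\xi'],\ldots,\xi'']$ with $\xi\in Y$ and the other entries in $\Xi$ span the Lie ideal generated by $Y$. This ideal has codimension zero in the first case and one in the second. So there are such brackets $p_j$, with first entries $\xi_j$, and products $\eta_i$ of elements of $\Xi$ for which $\det[\langle d_{(i)},\eta_ip_j\rangle]\neq0$. This number is a mixed Taylor coefficient of
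\[
\det[\langle d_{(i)},a_ib_j^{-1}\xi_jb_j\rangle],
\]
where $a_i$ and $b_j$ are the corresponding products of exponentials $e^{\tau\xi}$, each with its own variable $\tau$. Indeed, the variables of $a_i$ occur only in row $i$ and those of $b_j$ only in column $j$.

If negative durations are allowed, one piecewise constant input steers $z$ through $b_1,\ldots,b_k,a_1,\ldots,a_k$ in turn by retracing each product before starting the next. Now regard all its durations as independent variables. By local convergence, the determinant of \eqref{eq:matrix} is analytic in these variables near zero. It has just been shown not to vanish identically. So it is nonzero for some arbitrarily small positive durations.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{thm:main}
For every admissible node $c$ there is a constant $\kappa$ with the following property. Let $d\in\LC$ be proper and nonzero, with Lie rank $n\leq\infty$. For any $R>0$ and all sufficiently small $T>0$, the cost $\nu_{T,R}(F_d)$ is finite if and only if $n$ is finite. In that case,
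\begin{equation}\label{eq:main1}
\frac{n}{\rho_L(c)}\leq\nu_{T,R}(F_d)\leq\frac{n}{\deg H}+\kappa(m+\ell)
\end{equation}
and
\begin{equation}\label{eq:main2}
|\nu_{T,R}(F_d)-\nu_{T,R}(I^n)|\leq\kappa(m+\ell).
\end{equation}
In particular, if the linearization of the node is controllable and observable, then the cost is $\rho_L(d)/\rho_L(c)$ to within $\kappa(m+\ell)$.
\end{theorem}

\begin{proof}
For the lower bound, the Borsuk--Ulam theorem is used as in the theory of nonlinear widths \cite{DHM}. Let $k\leq n$ be a positive integer, and apply Lemma~\ref{lem:rank} with $Y=\Xi$. Insert into $\phi$ at each time $s_j$ the constant input corresponding to $\xi_j$, for a small duration $\sigma_j\geq0$. Put $|\sigma|=\sum_j\sigma_j$, and let $\Theta_i(\sigma)$ be the output of $F_{d_{(i)}}$ at time $t_i+|\sigma|$. The map $\Theta$ extends analytically to a neighborhood of zero, where its Jacobian is \eqref{eq:matrix}. So it is injective on some small $(k-1)$-sphere in the positive orthant. Its values at antipodal points of this sphere differ by at least some $\eps>0$.

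A network with $N$ nodes is a time-invariant system of dimension $N\rho_L(c)$. Its state at time $s_k+|\sigma|$ is continuous in $\sigma$. This state determines the outputs at the times $t_i+|\sigma|$, since the remaining input depends on $\sigma$ only through a translation. If $N\rho_L(c)<k$, then two antipodal points give the same state, and the error of the network is at least $\eps/2$. This proves the lower bound in \eqref{eq:main1}. It also shows that the cost is infinite when $n=\infty$.

Let $n$ be finite. Take $T$ so small that $F_d$ agrees on $B(R)$ with a minimal analytic realization whose trajectories stay in a compact subset of its domain. Corollary~\ref{cor:upper} gives the upper bound in \eqref{eq:main1}. The cost of a linear operator does not depend on $R$, so Theorem~\ref{thm:memory} with $L=I^n$ gives $\nu_{T,R}(F_d)\leq\nu_{T,R}(I^n)+\kappa(m+\ell)$.

For the reverse inequality, the target itself is used as a memory. Given $\phi\in B(R/2)$, the linearization
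\[
Lu=\lim_{\eps\to0}\frac{F_d[\phi+\eps u]-F_d[\phi]}{\eps}
\]
exists uniformly on balls. Variation of constants in \eqref{eq:formal} shows that its kernel at $(t,\tau)$ has entries $\langle d_i,z(t)z(\tau)^{-1}x_jz(\tau)\rangle$. By the second case of Lemma~\ref{lem:rank}, $\phi$ can be chosen so that some matrix of sampled entries has rank $n-1$. This property is stable under small $L_1$ perturbations within $B(R/2)$, so $\phi$ can be taken to be a polynomial. The variational equation of the analytic realization then writes the kernel as $P(t)Q(\tau)$ with analytic factors. Removing linear dependencies shows that $L$ is a memory of rank at least $n-1$.

By Lemma~\ref{lem:static}, the fixed signals $\phi-\phi(0)$ and $F_d[\phi]$ together cost at most $\kappa(m+\ell)$. Only one copy of $F_d$ is therefore needed in the difference quotient, and its argument stays in $B(3R/4)$ for small $\eps$. Thus, $\nu(L)\leq\nu_{T,R}(F_d)+\kappa(m+\ell)$. Adjoining an integrator with its own input and output gives a memory of rank at least $n$. Theorem~\ref{thm:memory} with $G=I^n$ now completes the proof of \eqref{eq:main2}.
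\end{proof}

\begin{example}
The node $\dot z=-z+u$, $y=\tanh z$ is admissible, and $\rho_L(c)=\deg H=1$. Its networks are the recurrent neural networks
\[
\dot z=-z+M\tanh z+M_{\rm in}v+b,\quad z(0)=0,
\]
with output $M_{\rm out}\tanh z$. By Corollary~\ref{cor:upper}, $n+\kappa(m+\ell)$ neurons approximate any system as in Theorem~\ref{thm:memory} to any accuracy. A target of Lie rank $n$ needs at least $n$. The pendulum $\ddot y=-\sin y+u$, started at rest, is admissible with $H=1/(s^2+1)$ and $\rho_L(c)=2$. The corresponding bounds are $n/2+\kappa(m+\ell)$ and $n/2$.
\end{example}

\begin{example}
Feedback loops cannot be avoided in general. An acyclic network with $N$ copies of the admissible node $F[u]=Iu+(Iu)^2$ is a polynomial map of degree at most $2^N$. A limit of such maps is polynomial on every line of inputs. So the operator $e^{Iv}-1$, which has Lie rank one, is not a limit of acyclic networks of bounded size.
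\end{example}

\begin{example}
If (N4) fails, then every network is affine. The node
\[
F[u]=3(Iu)(I^3u)-2(I^2u)^2
\]
violates only (N3), and the node
\[
F[u]=Lu+(Lu)^2,\qquad Lu(t)=\int_0^t(t-2\tau)u(\tau)\,d\tau,
\]
violates only (N2). Both vanish on constant inputs. Every network built from either one thus has zero output when $v$ is constant. No number of nodes suffices to approximate an integrator.
\end{example}

\begin{example}
Condition (N1) is also needed, even though a node of infinite Lie rank has more internal states. Let $S$ be the invertible convolution operator for which $IS$ has kernel $e^{t^2}$, and consider
\[
F[u]=Iu+S[(IS^{-1}u)^2].
\]
Its kernels are entire, and it satisfies (N2)--(N4). Since $S^{-1}F[Su]=Iu+(Iu)^2$, conjugation by $S$ turns a network with $N$ nodes into a time-varying system of dimension $N$. If $(Iv)^2$ had cost $N$ on some ball, then $G[w]=S^{-1}[(ISw)^2]$ would be a uniform limit of such systems on a smaller ball.

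Let $w_0$ be a small positive multiple of $1_{[T/2,T]}$. Take a small $N$-sphere, centered at zero, of inputs supported in $[0,T/2]$. The Borsuk--Ulam theorem and compactness give a point $w$ on it with $G[w_0+w]=G[w_0-w]$ on $[T/2,T]$. This equality also holds on $[0,T/2]$, because $G$ is even. Hence, $(ISw_0)(ISw)=0$, so that $\int_0^{T/2}e^{(t-\tau)^2}w(\tau)\,d\tau=0$ for $T/2<t\leq T$. Uniqueness of the Laplace transform forces $w=0$, a contradiction. So $(Iv)^2$ has infinite cost for this node.
\end{example}

\section{Conclusions and Future Work}

For a nonlinear node of finite Lie rank that starts at an equilibrium and has a nonzero linear part, the number of copies needed to approximate a proper, convergent Chen--Fliess series arbitrarily well on a short interval was shown to be determined by the Lie rank of that series, up to a term proportional to the number of inputs and outputs. When the linearization of the node is minimal, this number is the quotient of the two Lie ranks up to the same term.

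Several questions remain. The sequence $\nu(I^n)$ is subadditive, so $n/\nu(I^n)$ has a limit between $\deg H$ and $\rho_L(c)$. Its value is not determined here when these bounds differ. The constant $\kappa$ was not estimated. The constructions use large and finely tuned weights, and it would be useful to know how the cost changes when the gains are bounded or noise is present. Infinite time intervals and purely multiplicative interconnections also remain to be treated.

\end{document}
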